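# Independence Testing on Sets with Shared Observation Times: Four Visits Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Two biomarkers recorded on a patient form a pair of sets, which may be modelled as samples from a pair of latent distributions. Both biomarkers are often read at the same few visits. The shared times make the sets dependent even when the latent distributions are independent, and conditioning on the times leads to a problem in which, in general, no valid test has power. We ask how many visits per patient remove this obstruction, and show that the answer is four. With four or more visits, and no smoothness assumption, there is a test with finite-sample level that is consistent against every alternative whose data are not distributed as under some null. With three visits there is no such test. We also determine, up to constants, the number of patients needed against smooth alternatives, for every number of visits and every order of dependence.

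## 1 Introduction

Bellot and van der Schaar [1] treat each set of observations as a sample from a latent distribution, and test hypotheses on the law of these distributions. Their example of an independence problem has cholesterol and blood pressure measured at the same irregular times on each patient. Their guarantees hold as the set sizes grow.

With bounded set sizes, the shared times matter. Suppose that a visit at a uniform time $T$ gives two readings, each equal to $\sin(2\pi T)$ plus independent standard normal noise. The latent distributions are deterministic, hence independent. Yet the two averages over $n$ visits have covariance $1/(2n)$, so any consistent independence test applied to the observed sets eventually rejects.

One remedy is to use different visits for the two biomarkers. This is valid, but it misses dependence that involves more than half of the readings of each. Another is to test independence conditionally on the times, which is impossible for general distributions [2]. It is natural to ask whether the structure of set-valued data overcomes this impossibility, and at what set size. We contribute the following.

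1. We show that everything identifiable can be tested, with no smoothness assumption, if and only if there are at least four visits.
2. We find the minimax number of patients for tests that are valid under every null and powerful against smooth alternatives. The exponents do not grow with the number of times conditioned on.
3. We quantify the value of one spare visit. For smoothness one and $N$ patients, dependence among $r\ge4$ visits is detectable at rate $N^{-10/49}$ from $r$ visits, and at rate $N^{-2/5}$ from $r+1$ or more.

## 2 Background

Each of $N$ independent patients has a latent pair $(\mathbb P,\mathbb Q)\sim\mathcal M$ of distributions on $[0,1]\times\mathbb R^d$. Both have uniform time marginal, and their conditional laws at time $t$ are $\mathbb P_t$ and $\mathbb Q_t$. Given the pair, we observe $n$ independent visits
$$T_j\sim\mathcal U[0,1],\qquad (X_j,Y_j)\mid T_j\sim\mathbb P_{T_j}\otimes\mathbb Q_{T_j}.$$
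Let $\mathcal M_\otimes$ be the product of the marginals of $\mathcal M$. The null hypothesis is $\mathcal H_0:\mathcal M=\mathcal M_\otimes$. We write $\mathbb E$ and $\mathbb E_\otimes$ for expectations under $\mathcal M$ and $\mathcal M_\otimes$.

### 2.1 Embeddings of trajectories

Let $k(z,z')=e^{-\gamma|z-z'|^2}$ on $[0,1]\times\mathbb R^d$, with feature map $\varphi$. A patient's embedded trajectories are
$$f(t)=\int\varphi(t,x)\,d\mathbb P_t(x),\qquad g(t)=\int\varphi(t,y)\,d\mathbb Q_t(y).$$
Their norms $\|f\|,\|g\|\le1$ are taken in $L^2$ over time. For an orthogonal projection $A$ of $L^2[0,1]$, acting on the time variable, put
$$C_A=\int f(t)\otimes(Ag)(t)\,dt=\int (Af)(t)\otimes(Ag)(t)\,dt,\qquad \|C_A\|\le\|Af\|\,\|Ag\|\le1.\tag{1}$$
For the identity, $C:=C_I$ is the mean embedding of one visit of that patient.

Fix $s>0$ and $q=\lceil s\rceil$. Let $\Pi_j$ project onto the functions that are polynomials of degree below $q$ on each of $2^j$ equal bins, and write $C_j=C_{\Pi_j}$.

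### 2.2 Hypothesis testing with an unrestricted null

For $1\le r\le n$, we measure dependence of order $r$ by
$$\theta_r=\|\mathbb E\,C^{\otimes r}-\mathbb E_\otimes C^{\otimes r}\|.$$
This is a Gaussian-kernel Maximum Mean Discrepancy [3] between the laws of $r$ visits under $\mathcal M$ and $\mathcal M_\otimes$. It vanishes exactly when $X_{1:r}$ and $Y_{1:r}$ are independent given $T_{1:r}$. If $\theta_n=0$, the data have the same law as under the null $\mathcal M_\otimes$, and nothing can be detected.

Fix $\alpha\in(0,1/2)$. A test is *valid* if it rejects with probability at most $\alpha$ under every null, however rough its trajectories.

### 2.3 Related work

**Hardness of conditional independence.** Shah and Peters [2] show that valid tests with a continuous conditioning variable have no power above their level. See [4] for a recent pointwise analysis. Positive results restrict the null, for instance by smoothness [5, 6, 7] or monotonicity [8]. Our Lemma 2 adapts the collision arguments of [5, 6].

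**Repeated measurements.** Replicates at the same covariate value strengthen distribution-free prediction [9]. Four observations from one joint law give an unbiased estimate of its squared distance from independence [10], a fact used in discrete conditional independence testing [11]. Our statistic has the same algebra, but no time is ever repeated, and we use it to bound confounding.

**Sparse longitudinal data.** Limits on what a few visits identify are studied in [12] for two-sample testing and in [13] for nonlinear latent covariances. The alternatives in our negative result are identifiable and still undetectable. We borrow pooled principal components from [14], and truncated expansions in projection kernels from higher-order influence functions [15]. We know of no earlier statement of the threshold or of the rates for this problem.

## 3 Hypothesis Tests on Shared Visits

The term $\mathbb E_\otimes C^{\otimes r}$ would require two patients with identical visit times. The smoothed term $\mathbb E_\otimes C_j^{\otimes r}$ requires only nearby times, but its bias is unknown. Under the null, however,
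$$\|\mathbb E\,C^{\otimes r}-\mathbb E_\otimes C_j^{\otimes r}\|\le r\big(\mathbb E\|C-C_j\|^2\big)^{1/2}.\tag{2}$$
One visit estimates $C$ without bias, and two visits estimate $C_j$. Four visits therefore estimate the expectation on the right, so the data bound their own smoothing bias.

**Algorithm.** All our tests have the following form.

1. Choose an inequality, such as (2), that holds under every null and involves finitely many estimable expectations.
2. Use Lemma 1 and Chebyshev's inequality to form confidence balls for these expectations, with joint coverage at least $1-\alpha/2$.
3. Reject if the inequality fails for all values in the balls.

Any such test is valid.

### 3.1 The number of visits

**Proposition 1 (Four visits).**

*(a) If $n\ge4$, there are tests, valid for every $N$, whose power tends to one against every $\mathcal M$ with $\theta_n>0$.*

*(b) If $n\le3$, there is an $\mathcal M$ with $\theta_r>0$ for all $\min(n,2)\le r\le n$ against which every valid test has power at most $\alpha$, for every $N$. Its readings are binary, and $\mathbb P_t,\mathbb Q_t$ do not depend on $t$.*

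*Proof.* See Appendix A.2.

**Example.** The alternative for $n=2,3$ is a population in which each *patient* has one informative biomarker, the other being a fair coin. It is imitated by nulls in which each *visit* has one informative biomarker, selected by the visit time. A fourth visit separates the two.

### 3.2 The number of patients

Let $\mathcal S(s,B)$ be the class of $\mathcal M$ for which
$$\big(\mathbb E\|f-\Pi_jf\|^{2n}\big)^{1/2n}\le B2^{-js}\quad\text{for all }j\ge0,$$
and likewise for $g$. For suitable $B$, it contains any given $s$-Hölder ball of embedded trajectories. Let $N^*(\rho)$ be the least $N$ for which some valid test has power at least $1-\alpha$ against all $\mathcal M\in\mathcal S(s,B)$ with $\theta_r\ge\rho$. Only the alternative is assumed smooth.

**Proposition 2 (Minimax number of patients).** *Let $s>0$, $1\le r\le n$ and $B\ge B_0(s,\gamma)$. For all sufficiently small $\rho$,*
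$$N^*(\rho)\asymp\begin{cases}\rho^{-2-\frac1{2s}}&\text{if } r<n\text{ and }(n,r)\ne(3,2),\\[3pt] \rho^{-4-\frac1{2s}-\frac2{4s+1}}&\text{if } r=n\ge4,\end{cases}$$
*and $N^*(\rho)=\infty$ in the remaining cases $(n,r)=(1,1),(2,2),(3,2),(3,3)$.*

*Proof.* See Appendices A.3 and A.4.

Here and below, implicit constants depend only on $n,s,B,\gamma,\alpha$. A spare visit allows a first-order correction that removes the square root in (2). Without one, the squared smoothing error must be bounded to precision $\rho^2$. The optimal way to do so pairs $\rho^{-1/(2s)}$ bins with $\rho^{-2/(4s+1)}$ learned principal components.

### 3.3 Practical remarks

- **Irregular set sizes.** If the numbers of visits are independent of everything else, the tests apply to the first $n$ visits of those patients who have that many.
- **Correlated errors.** The tests remain valid if the two readings at a visit have dependent errors. Take $C$ to be the embedding of the actual law of a visit. The null inequalities equate $\mathbb E$ and $\mathbb E_\otimes$ only on terms built from finite-rank projections, and these still depend on $(\mathbb P,\mathbb Q)$ alone.
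- **Limitations.** The law of the visit times is known. The thresholds are conservative, and we report no experiments. The tests of Proposition 2 use $s$. The lower bounds use step trajectories, so optimality is claimed over $\mathcal S(s,B)$ and not over Hölder balls.

## 4 Conclusions

Shared visit times turn independence testing on paired sets into a conditional independence problem. The impossibility associated with such problems persists up to three visits and disappears at four. Beyond that threshold, the optimal exponent depends only on the smoothness of the alternative and on whether one visit is spare.

# Appendix

Section A.1 collects three lemmas and Section A.2 proves Proposition 1. Sections A.3 and A.4 prove the upper and lower bounds of Proposition 2.

## A Proofs

### A.1 Background

**Lemma 1 (Estimation of products).** *Let $A_1,\dots,A_m$ be orthogonal projections, each the identity or of finite rank. Let $R$ be the product of the finite ranks. Let $S$ be either $C_{A_1}\otimes\dots\otimes C_{A_m}$ or, for even $m$, the product $\langle C_{A_1},C_{A_2}\rangle\cdots\langle C_{A_{m-1}},C_{A_m}\rangle$.*

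*(a) If $m$ plus the number of finite-rank projections is at most $n$, then $\mathbb ES$ has an unbiased estimator with mean squared error at most $R/N$.*

*(b) If all ranks are finite and $m\le n$, then $\mathbb E_\otimes S$ has an unbiased estimator with mean squared error at most $2/N'+R/N'^2$, where $N'=\lfloor N/2\rfloor$.*

*Proof.* A finite-rank projection has an integral kernel with $\iint A(t,t')^2\,dt\,dt'=\operatorname{rank}A$.

(a) Replace $C$ by $\varphi(T,X)\otimes\varphi(T,Y)$, from one visit. Replace a finite-rank $C_A$ by $A(T,T')\,\varphi(T,X)\otimes\varphi(T',Y')$, from two visits. Use disjoint visits of one patient for different factors. The result has conditional mean $S$ and second moment at most $R$. Average over patients.

(b) Use the same replacement, with the unprimed visits from one patient and the primed visits from another. The result $h$ has mean $\mathbb E_\otimes S$ and second moment at most $R$. Given the first patient's data and the second patient's $g$, its conditional mean has norm at most $\prod_i\|(A_ig)(T_i)\|$. This has second moment $\mathbb E\prod_i\|A_ig\|^2\le1$. By Jensen's inequality and symmetry, both first-order Hoeffding projections of $h$ have variance at most one. Average $h$ over all pairs from two disjoint groups of $N'$ patients. ∎

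For the lower bounds, readings take the values $\pm e$ for a unit vector $e$, and we identify them with $\pm1$. A patient is then described by the mean functions $F,G:[0,1]\to[-1,1]$ of the two readings. A *sign* is a uniform variable on $\{\pm1\}$.

**Lemma 2 (Hidden shared randomness).** *Suppose each patient draws independent variables $\tau,\tau'$, and each visit draws a fresh, finitely valued variable $U$. Given these and $T$, let the readings be independent with means $F(\tau,T,U)$ and $G(\tau',T,U)$. Then every valid test rejects with probability at most $\alpha$.*

*Proof.* Draw a function $u$ that is constant on each of $M$ equal bins, with i.i.d. values distributed as $U$. Use $u(T)$ in place of $U$ at all visits of all patients. For each fixed $u$ this is a null, so the rejection probability averaged over $u$ is at most $\alpha$. Given times in distinct bins, this mixture has the law in the statement. The total variation distance between them is thus at most $(Nn)^2/M$. Let $M\to\infty$. ∎

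**Lemma 3 (Binary alternatives).**

*(a) For $m\le r$,*
$$\theta_r\gtrsim\Big|\mathbb E\Big[e^{-2\gamma\sum_{j\le r}T_j^2}\operatorname{Cov}(X_1\cdots X_m,\,Y_1\cdots Y_m\mid T_{1:n})\Big]\Big|.$$

*(b) Suppose $F$ and $G$ are each a sum of at most three step functions, and that each summand $H$ is constant on $2^i$ equal bins for some $i$ with $\|\sup|H|\|_{L^{2n}}\le2^{-is}$. Then $\mathcal M\in\mathcal S(s,B_0)$.*

*(c) Suppose the law of one patient's data has $\chi^2$ divergence at most $\beta$ from a law as in Lemma 2. Then a valid test with power $1-\alpha$ needs $N\gtrsim1/\beta$.*

*Proof.* (a) On binary readings, the RKHS functions $\varphi(0,e)\pm\varphi(0,-e)$ are nonzero multiples of $e^{-\gamma t^2}$ and $xe^{-\gamma t^2}$. Pair $\mathbb EC^{\otimes r}-\mathbb E_\otimes C^{\otimes r}$ with a tensor product of these functions.

(b) We have $f=\varphi_++F\varphi_-$, where $\varphi_\pm(t)=(\varphi(t,e)\pm\varphi(t,-e))/2$ are smooth. For a step function $H$ on $2^i$ bins,
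$$\|(I-\Pi_j)(H\varphi_\pm)\|\le c(s,\gamma)\sup|H|\,2^{(i-j)s}.$$
This is immediate for $j<i$, and follows from Taylor's theorem on each bin for $j\ge i$. Take $B_0=4c(s,\gamma)$.

(c) The total variation distance for $N$ patients must be at least $1-2\alpha$. It is at most $\frac12((1+\beta)^N-1)^{1/2}$. ∎

### A.2 Proof of Proposition 1

(a) Under the null, $\mathbb E=\mathbb E_\otimes$. Telescoping and (1) give $\|C^{\otimes r}-C_j^{\otimes r}\|\le r\|C-C_j\|$, which proves (2).

Apply the algorithm to (2) with $r=n$, choosing $j\to\infty$ with $2^{nj}/N\to0$. (For $N=1$, never reject.) The three terms of
$$\mathbb E\|C-C_j\|^2=\mathbb E\langle C,C\rangle-2\mathbb E\langle C,C_j\rangle+\mathbb E\langle C_j,C_j\rangle$$
need two, three and four visits. By Lemma 1, all confidence radii tend to zero, and all estimation errors tend to zero in probability.

For any fixed $\mathcal M$, we have $\|C-C_j\|\le\|f-\Pi_jf\|\to0$ boundedly. The left side of (2) therefore tends to $\theta_n$ and the right side to zero. If $\theta_n>0$, the power tends to one.

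(b) For $n=1$, let $F=G=\sigma/2$ with $\sigma$ a sign drawn per patient. Then $\operatorname{Cov}(X_1,Y_1\mid T_1)=1/4$. Drawing the sign per visit gives the same law, and Lemma 2 applies.

For $n=2,3$, let $(F,G)$ be constant in time and uniform on $\{(\pm\frac12,0),(0,\pm\frac12)\}$. Then $\operatorname{Cov}(X_1X_2,Y_1Y_2\mid T_{1:n})=-1/64$. Since $FG=0$, the readings $(x,y)$ have probability
$$4^{-n}\,\mathbb E\prod_{j\le n}(1+x_jF+y_jG).$$
Now let $\tau,\tau'$ be independent, with the laws of $F$ and $G$. Use the means $(1+U)\tau$ and $(1-U)\tau'$, with $U$ a fresh sign at each visit. Their product is zero, so averaging over $U$ gives the same formula with $(\tau,\tau')$ in place of $(F,G)$.

The two pairs have the same marginals, and all their mixed moments of degree at most three vanish. The two laws are therefore equal, and Lemma 2 applies. In both cases, Lemma 3(a) gives $\theta_r>0$ in the stated range. ∎

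### A.3 Upper bounds in Proposition 2

Let $N$ be at least the stated power of $\rho$. We construct a valid test with power $1-\alpha$ whenever $\mathcal M\in\mathcal S(s,B)$ and $\theta_r\ge c\rho$, for a large constant $c$. Rescaling $\rho$ then proves the claim.

Fix an even integer $\nu\ge n/(4s)$. Let $J$ be the least multiple of $\nu$ with $2^{-2sJ}\le\rho$, and put $K=2^J\asymp\rho^{-1/(2s)}$. In both regimes,
$$N\gtrsim K/\rho^2,\qquad N^2\rho^2\gtrsim K^{2+4s}.\tag{3}$$
If $\mathcal M\in\mathcal S(s,B)$, then (1) and the Cauchy–Schwarz inequality give, under both $\mathbb E$ and $\mathbb E_\otimes$,
$$\|C_A\|_{L^n}\le B^22^{-2sj}\quad\text{for every projection }A\le I-\Pi_j.\tag{4}$$

#### A.3.1 The term across patients

Call $x\in\{0,1/\nu,\dots,1-1/\nu\}$ a *letter*. Put $D_0=C_{J/\nu}$, and $D_x=C_{(x+1/\nu)J}-C_{xJ}$ for $x>0$. Then $C_J=\sum_xD_x$, and $D_x$ comes from a projection of rank $\lesssim K^{x+1/\nu}$.

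For a word $w$ of letters, let $|w|$ be their sum. Define
$$\Psi=\sum_{\substack{\text{length }r\\|w|\le2}}\ \bigotimes_iD_{w_i},\qquad \Xi=\sum_{\substack{\text{length}\le n/2\\1/2\le|w|\le1}}\ \prod_i\|D_{w_i}\|^2.$$
Each sum has boundedly many terms. Each term has at most $n$ factors and rank product $\lesssim K^{2+n/\nu}\le K^{2+4s}$. By Lemma 1(b) and (3), $\mathbb E_\otimes\Psi$ and $\mathbb E_\otimes\Xi$ have confidence radii $O(\rho)$.

We claim that, for every latent pair,
$$\|C_J^{\otimes r}-\Psi\|\lesssim\Xi,\qquad\|C_J-C_{J/2}\|^2\lesssim\Xi.\tag{5}$$
The second bound follows from the one-letter words in $\Xi$.

For the first, take a word of length $r$ with $|w|>2$, and sort its letters in decreasing order. The letters in even positions sum to at least $(|w|-1)/2>1/2$. So do those in the first $\lfloor r/2\rfloor$ odd positions. From each of these two lists, take the shortest initial segment with sum at least $1/2$. Its sum is at most one, because the letters decrease and are below one.

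The two segments use disjoint positions, and both are words in $\Xi$. If $a,b$ are the corresponding products of norms, then $\prod_i\|D_{w_i}\|\le ab\le(a^2+b^2)/2\le\Xi$. This proves (5).

On $\mathcal S(s,B)$, (4) gives $\|D_x\|_{L^n}\lesssim\rho^x$. By Hölder's inequality, a term of $\Xi$ has mean $\lesssim\rho^{2|w|}$. Hence
$$\mathbb E_\otimes\Xi\lesssim\rho\quad\text{on }\mathcal S(s,B).\tag{6}$$

#### A.3.2 An estimable bound on the smoothing error

Assume $n\ge4$. Put $j=J/2$ if $r<n$, and $j=J$ if $r=n$. Let $\eta=2^{-4sj}$, which is of order $\rho$ and $\rho^2$ respectively. Let $i=\lceil4sj/(4s+1)\rceil\le j$ and $L=2^i\asymp\eta^{-1/(4s+1)}$. Then
$$N\gtrsim L2^j/\eta^2.\tag{7}$$
For $r<n$ this follows from (3) and $L2^j\le K$. For $r=n$ it is the assumed bound on $N$.

Let $V$ be a projection of rank $O(L)$ with $\Pi_i\le V\le\Pi_j$. Define
$$\Lambda=\mathbb E\langle C-C_V,\ C+C_V-2C_j\rangle+\mathbb E_\otimes\|C_j-C_V\|^2.$$
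The expansion of the inner product contains no term $\langle C_j,C_j\rangle$. Lemma 1 therefore estimates $\Lambda$ with mean squared error $\lesssim L2^j/N+4^j/N^2\lesssim\eta^2$. Moreover,
$$\Lambda=\mathbb E\|C-C_j\|^2-\mathbb E\|C_j-C_V\|^2+\mathbb E_\otimes\|C_j-C_V\|^2.\tag{8}$$
Under the null, $\Lambda=\mathbb E\|C-C_j\|^2$ for every $V$.

We learn $V$ from half of the patients and use the other half for all confidence balls. Let $\Gamma$ and $\Gamma'$ be the positive operators with kernels $\mathbb E\langle f(t),f(t')\rangle$ and $\mathbb E\langle g(t),g(t')\rangle$. With $W=\Pi_j-\Pi_i$, the random matrix
$$S=k\big((T_1,X_1),(T_2,X_2)\big)\,W(T_1,\cdot)\otimes W(T_2,\cdot)$$
has mean $W\Gamma W$. We have $\|W(t,\cdot)\|^2\le\Pi_j(t,t)\le b:=q^22^j$ and $\mathbb E\,W(T,\cdot)^{\otimes2}=W$. Hence $S$, $\mathbb ESS^\top$ and $\mathbb ES^\top S$ all have operator norm at most $b$.

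Under these bounds, the average of $m$ independent copies of a $D\times D$ matrix has expected operator-norm error at most $\sqrt{2b\log(2D)/m}+2b\log(2D)/(3m)$ [16, Corollary 6.2.1]. By (7), $j2^j/N\lesssim j\eta^2/L\lesssim\eta/L\asymp L^{-4s-2}$. Markov's inequality shows that, with probability at least $1-\alpha/2$, the symmetrized average $\hat\Gamma$ has error $O(L^{-2s-1})$.

Let $V$ be $\Pi_i$ plus the projection on the $L$ leading eigenvectors of $\hat\Gamma$ in the range of $W$, taking all of them if there are fewer. Put $A=\Pi_j-V$. On $\mathcal S(s,B)$, both $W\Gamma W$ and $A\Gamma'A$ have trace at most $B^2L^{-2s}$. The $(L+1)$-th eigenvalue of $W\Gamma W$ is thus at most $B^2L^{-2s-1}$. On the event above, Weyl's inequality gives $\|A\Gamma A\|_{\rm op}\lesssim L^{-2s-1}$.

Expanding $C_A$ in an orthonormal basis of the range of $A$,
$$\mathbb E_\otimes\|C_A\|^2=\operatorname{Tr}(A\Gamma A\,A\Gamma'A)\lesssim L^{-4s-1}\asymp\eta.$$
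Together with (4) and (8), this shows that with probability at least $1-\alpha/2$,
$$\Lambda_+:=\max(\Lambda,0)\lesssim\eta\quad\text{on }\mathcal S(s,B).\tag{9}$$

#### A.3.3 The tests

**No spare visit.** Let $r=n\ge4$. By telescoping, (5) and (8), every null satisfies
$$\|\mathbb E\,C^{\otimes n}-\mathbb E_\otimes\Psi\|\le c_1\big(\Lambda_+^{1/2}+\mathbb E_\otimes\Xi\big),\tag{10}$$
where $c_1$ depends only on $n$ and $s$.

**A spare visit.** Let $r<n$, and define
$$\Theta=C^{\otimes r}+\sum_{m=1}^rC^{\otimes(m-1)}\otimes(C_J-C)\otimes C^{\otimes(r-m)}.$$
Lemma 1(a) estimates $\mathbb E\Theta$ from $r+1$ visits, with mean squared error $\lesssim K/N\lesssim\rho^2$. Taylor's theorem on the unit ball gives $\|\Theta-C_J^{\otimes r}\|\le\binom r2\|C-C_J\|^2$. For $n\ge4$, it follows from (5) and (8) that every null satisfies
$$\|\mathbb E\Theta-\mathbb E_\otimes\Psi\|\le c_1\big(\Lambda_++\mathbb E_\otimes\Xi\big).\tag{11}$$
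For $r=1$ we have $\Theta=\Psi=C_J$, so the right side can be replaced by zero. This covers $n=2,3$.

Apply the algorithm to (10) or (11). The test is valid conditionally on $V$, hence valid.

Now let $\mathcal M\in\mathcal S(s,B)$. By (4), (5) and (6), the left side is at least $\theta_r-O(\rho)$. With probability at least $1-\alpha$, the bound (9) holds and all balls cover. On this event, for all values in the balls, the left side is at least $\theta_r-O(\rho)$ and the right side is at most $O(\rho)$. The test therefore rejects if $\theta_r\ge c\rho$. ∎

### A.4 Lower bounds in Proposition 2

The infinite cases follow from Proposition 1(b) and Lemma 3(b). Since $N^*$ is monotone, it suffices in the other cases to treat separations along a geometric sequence. All means below lie in $[-\frac12,\frac12]$, so every pattern of readings has conditional probability at least $16^{-n}$.

#### A.4.1 With a spare visit

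Take $K$ dyadic bins and $\delta=K^{-s}/2$. Each patient draws independent signs $\xi_c$, and $F=G=\delta\xi_c$ on bin $c$. By Lemma 3, this alternative lies in $\mathcal S(s,B_0)$ and has $\theta_r\gtrsim\delta^2$.

Compare it with $F=G=\delta U$, where $U$ is a fresh sign at each visit. Given a patient's times, the two laws agree unless two visits share a bin, which has probability $O(1/K)$. In any case both give each pattern probability $4^{-n}+O(\delta^2)$. Thus $\chi^2\lesssim\delta^4/K$. With $\rho\asymp\delta^2$, Lemma 3(c) gives $N^*\gtrsim\rho^{-2-1/(2s)}$.

#### A.4.2 Without a spare visit

The alternative has three layers. A constant layer carries the dependence. A fine layer reproduces the side effects of faking that dependence with shared randomness. A coarse layer cancels the leading evidence of the fine one.

**Construction.** Let $L$ be a large power of two, and $K\ge L$ the largest power of two not exceeding $L^{1+1/(4s)}$. Index the $L$ coarse bins by $b$ and the $K$ fine bins by $c$. For a small constant $a$, put
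$$\delta=aL^{-s},\qquad\epsilon=\frac{\delta^2}{2\sqrt L}\le a^2K^{-2s}.$$
Each patient draws independent signs $\xi_b,\xi_b',\omega_c,\omega_c',\zeta$. Define
$$z_b=\delta^2\xi_b\xi_b',\qquad\kappa=\epsilon\zeta-\frac1{2L}\sum_bz_b,\qquad v=\mathbb E|\kappa|,\qquad p=\frac{2\epsilon^2}{6\epsilon^2+v^2}.$$
Then $|\kappa|\le\delta^2$ and
$$\mathbb E\kappa^2=2\epsilon^2,\qquad\mathbb Ez_b\kappa=-2\epsilon^2,\qquad\tfrac14\le p\le\tfrac13.\tag{12}$$
Let $\beta_c\in\{0,\pm1\}$ be further independent symmetric variables, nonzero with probability $p$.

Independently of all these, draw $\sigma,\sigma'\in\{\pm1\}^n$, and put $F_0=\sum_i\sigma_i/(4n)$ and $G_0=\sum_i\sigma_i'/(4n)$. The pair $(\sigma,\sigma')$ is either uniform, or *tilted* by the density $1+16n\epsilon\prod_{i\le n}\sigma_i\sigma'_i$. Write $u=\prod_{i<n}\sigma_i$ and $u'=\prod_{i<n}\sigma'_i$.

A visit in coarse bin $b$ and fine bin $c$ has means
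$$F=F_0+\delta\xi_b+Z,\qquad G=G_0+\delta\xi'_b+Z'.$$
We consider three laws. The signs $U,U'$ and the uniform index $R\in\{1,\dots,L\}$ are fresh at each visit.

- **Law 1.** Tilted, with $Z=\sqrt{|\kappa|/p}\,\beta_c$ and $Z'=\operatorname{sgn}(\kappa)Z$.
- **Law 2.** Tilted, with $Z=\sqrt v\,\omega_c+\sqrt{|\kappa|}\,U$ and $Z'=\sqrt v\,\omega'_c+\operatorname{sgn}(\kappa)\sqrt{|\kappa|}\,U$.
- **Law 3.** Uniform, with $Z=\sqrt v\,\omega_c+U\delta\xi_R/\sqrt2+U'\sqrt\epsilon\,u$ and $Z'=\sqrt v\,\omega'_c-U\delta\xi'_R/\sqrt2+U'\sqrt\epsilon\,u'$.

Law 3 is of the form in Lemma 2. Law 1 is our alternative. Khintchine's inequality gives $\|\kappa\|_{L^n}\lesssim\epsilon$, so for small $a$ it lies in $\mathcal S(s,B_0)$ by Lemma 3(b).

We use two facts about Laws 1 and 2. Write $W_j=F-F_0$ and $W_j'=G-G_0$ at visit $j$. First, negating $\xi_b,\xi'_b$ and all $Z,Z'$ in one coarse bin preserves the law and fixes $\kappa$. A moment of the $W_j,W'_j$ therefore vanishes unless each coarse bin contributes an even number of factors.

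Second, for any function $H$ of $\kappa$ and distinct $b_1,\dots,b_m$ with $m\le n$, exchangeability and Bessel's inequality give
$$|\mathbb E[Hz_{b_1}\cdots z_{b_m}]|\le\delta^{2m}\binom Lm^{-1/2}\|H\|_{L^2}\lesssim\epsilon^m\|H\|_{L^2}.\tag{13}$$

**Step 1: Law 1 has $\theta_n\gtrsim\epsilon$.** Under the tilt,
$$\operatorname{Cov}(F_0^n,G_0^n)=16n\epsilon\Big(\frac{n!}{(4n)^n}\Big)^2=n\epsilon\Big(\frac{(n-1)!}{(4n)^{n-1}}\Big)^2=:\lambda.$$
Suppose the visits fall in distinct coarse bins $b_j$. The conditional means of $\prod_jX_j$ and $\prod_jY_j$ are then $\mathbb EF_0^n$ and $\mathbb EG_0^n$. By (13), that of $\prod_jX_jY_j$ is
$$\mathbb E\prod_j(F_0G_0+z_{b_j}+\kappa)=\mathbb E(F_0G_0)^n+O(\epsilon^2).$$
The other configurations have probability $O(1/L)$. There the three means differ from these values by $O(\delta^2)$, because $W_j,W'_j$ are centred and $O(\delta)$. Since $\delta^2/L=o(\epsilon)$, the conditional covariance is $\lambda+o(\epsilon)$ in $L^1$. Lemma 3(a) gives the claim.

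**Step 2: Laws 2 and 3 give the same data distribution.** Average over the fresh variables. A visit then has likelihood
$$\tfrac14\big(1+x\bar F+y\bar G+xy(\bar F\bar G+\kappa)\big),$$
where $\bar F=F_0+\delta\xi_b+\sqrt v\,\omega_c$ and $\bar G=G_0+\delta\xi'_b+\sqrt v\,\omega'_c$. Under Law 3, $\zeta$ is replaced by $uu'$ in $\kappa$.

This likelihood is affine in $(F_0,\,G_0,\,F_0G_0+\epsilon\zeta)$. Its coefficients are independent of that triple and have the same law in both cases. It suffices to match, for $i+i'+m\le n$, the moments
$$\mathbb EF_0^iG_0^{i'}(F_0G_0+\epsilon\zeta)^m=\sum_l\binom ml\epsilon^l\,\mathbb E\big[\zeta^lF_0^{i+m-l}G_0^{i'+m-l}\big].$$
Compare each law with the case of uniform $(\sigma,\sigma')$ and independent $\zeta$.

The product $\prod_{i\le n}\sigma_i$ is orthogonal to powers of $F_0$ below $n$. So the tilt changes only the term with $i=i'=l=0$ and $m=n$, to which it adds $\lambda$.

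Setting $\zeta=uu'$ changes only terms with odd $l$, and $u$ is orthogonal to powers of $F_0$ below $n-1$. So only the term with $i=i'=0$, $l=1$ and $m=n$ changes, by $n\epsilon(\mathbb EuF_0^{n-1})^2=\lambda$. The moments agree.

**Step 3: Laws 1 and 2 are close.** Fix the times. Let $\Delta$ be the largest difference between the two laws in a moment $\mathbb E\prod_{j\in S}W_j\prod_{j\in S'}W'_j$, over $S,S'\subseteq\{1,\dots,n\}$. The pair $(F_0,G_0)$ is independent of the $W_j,W'_j$ and has the same law in both cases. The conditional probabilities of the readings therefore differ by $O(\Delta)$.

*(i) If no two visits share a fine bin, $\Delta=0$.* Given $(\xi,\xi',\zeta)$, the pairs $(Z_j,Z_j')$ are independent and centred, with $\mathbb EZ_jZ_j'=\kappa$ under both laws.

*(ii) For all times, $\Delta\lesssim\epsilon^2$.* Expand the moment in the $Z_j,Z'_j$. Terms of degree zero agree, terms of odd degree vanish, and terms of degree at least four are $O(\mathbb E\kappa^2+v^2)=O(\epsilon^2)$.

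In degree two, the conditional moments given $(\xi,\xi',\zeta)$ differ by $0$, $\kappa$ or $|\kappa|-v$. Each of these is centred and has $L^2$ norm $O(\epsilon)$. It multiplies a monomial in the $\delta\xi_b,\delta\xi'_b$. The expectation vanishes unless that monomial is a power of $\delta$ times a nonempty product of distinct $z_b$, and then (13) applies.

*(iii) If two visits share a fine bin and no other pair shares a coarse bin, $\Delta\lesssim\epsilon^3$.* Let these be visits 1 and 2, in coarse bin $b$. Given $(\xi,\xi',\zeta)$, the moment factorizes over this pair and the other visits. By the parity rule, each other visit contributes $1$ or $z_{b_j}+\kappa$, under either law. The even moments of the pair that differ between the laws are as follows.

- $W_1W'_2$ and $W_1'W_2$ differ by $H_1=\kappa$.
- $W_1W_2$ and $W'_1W'_2$ differ by $H_2=|\kappa|-v$.
- $W_1W_2W_1'W_2'$ has conditional mean $\delta^4+2\delta^2|\kappa|+4z_b\kappa+\kappa^2/p$ under Law 1, and $(\delta^2+v)^2+2z_b\kappa+\kappa^2$ under Law 2. The difference is $2\delta^2H_2+H_3$, where $H_3=2z_b\kappa+(1/p-1)\kappa^2-v^2$.

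It remains to bound $\mathbb E[H_l\prod_{j\in I}(z_{b_j}+\kappa)]$ for $I\subseteq\{3,\dots,n\}$. For empty $I$ all three vanish. For $H_3$, this is the reason for the choice of $p$:
$$\mathbb EH_3=-4\epsilon^2+(6\epsilon^2+v^2)-2\epsilon^2-v^2=0.$$
For $I=\{j\}$, we have $\mathbb EH_1(z_{b_j}+\kappa)=0$ by (12). Also $\mathbb EH_2(z_{b_j}+\kappa)=0$, by negating $\zeta$ and every $\xi'_b$. All remaining cases are $O(\epsilon^3)$ by (13) and Khintchine's inequality. This proves (iii).

**Conclusion.** The configurations in (iii) have probability $O(1/K)$. Those covered by neither (i) nor (iii) have a fine coincidence and a further coarse one, so their probability is $O(1/(KL))$. Since $\epsilon^2\le1/L$, Steps 2 and 3 give
$$\chi^2(\text{Law 1},\text{Law 3})\lesssim\frac{\epsilon^6}K+\frac{\epsilon^4}{KL}\lesssim\frac{\epsilon^4}{KL}.$$
Finally, $K\asymp\epsilon^{-1/(2s)}$ and $L\asymp\epsilon^{-2/(4s+1)}$. With $\rho\asymp\epsilon$, Step 1 and Lemma 3(c) give
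$$N^*(\rho)\gtrsim\rho^{-4-\frac1{2s}-\frac2{4s+1}}.\qquad∎$$
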